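# Tight Limits of Learned Optimization via Hessian Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned optimizers are trained on a fixed operator and then applied to many problems that share it. Classical lower bounds do not apply to them, because their weights already contain information about that operator. This leaves open how much acceleration a given amount of learned information can provide.

We answer this question for composite problems with a fixed quadratic term of condition number $\kappa$ and a convex term that changes with the instance. In high dimension $d$, the best solver storing $S\le\frac18d^2\log_2\kappa$ learned bits needs
$$\Theta\big(\sqrt\kappa\;2^{-4S/d^2}\log(1/\varepsilon)\big)$$
finite-precision gradient evaluations to reach relative accuracy $\varepsilon$ in the worst case. The implied constants are universal. Thus each halving of the iteration count costs $d^2/4$ bits, and models of subquadratic size improve on Nesterov's rate by at most a constant factor. The lower bound holds for every architecture and training procedure. It is attained by storing a quantized preconditioner.

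## 1 Introduction

Many inference pipelines solve a long sequence of optimization problems built on the same linear operator. The observations, constraints and priors change, while the dictionary or the forward model stays fixed. Such problems take the form
$$z^*=\arg\min_{z\in\mathbb R^d}F(z),\qquad F(z)=\tfrac12z^{\mathsf T}Bz+g(z),\tag{1}$$
where $B\succ0$ is fixed and the convex function $g$ describes the instance. If $B$ has condition number $\kappa$, accelerated proximal methods solve (1) with $O(\sqrt\kappa\log(1/\varepsilon))$ products by $B$ (Beck & Teboulle, 2009; Nesterov, 2013). This is optimal for algorithms that start with no knowledge of $B$, whether deterministic (Nemirovski & Yudin, 1983) or randomized (Dereziński et al., 2026; Shamir, 2026; see also Braverman et al., 2020).

A trained solver does start with knowledge of $B$. Since Gregor & LeCun (2010), learned iterations have often been found to converge much faster than their classical counterparts. Chen et al. (2022) survey these methods, and Amos (2023, Section 5.1) discusses their ability to surpass classical rates. Large gains are certainly possible, since a solver that memorizes $B$ needs no gradient at all.

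We study the range between these two extremes: *how many iterations does the best solver with $S$ learned bits need?* Several lines of work come close to this question. Pan et al. (2026) obtain tradeoffs between memory and iterations when the memory consists of stored solutions. Marsden et al. (2022) and Menart et al. (2026) restrict the working memory of an algorithm that begins with no information. In distributed optimization, Arjevani & Shamir (2015) quantify the benefit of holding a similar Hessian, under a structural assumption on the iterates in their multi-round bounds. Arbitrary preprocessing has been studied for function inversion, where the known lower bounds say that storage times queries must exceed the input size (Yao, 1990; Corrigan-Gibbs & Kogan, 2019). A bound of that form would still leave room for acceleration of (1) with about $d^2/\sqrt\kappa$ bits. We know of no published lower bound for (1) that allows arbitrary stored information.

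We determine the whole tradeoff up to universal constants. With $sd^2$ bits, the optimal number of iterations is of order $\sqrt\kappa\,2^{-4s}\log(1/\varepsilon)$. For the upper bound, we treat the learned weights as a majorant of the Hessian inside a proximal step, as Moreau & Bruna (2017) do for sparse coding, and we count the majorants that are needed. The main contribution is the lower bound. We locate a scale at which the stored bits leave $B$ uncertain, and build an instance whose solution depends on long products of this uncertain part. We then show that each oracle call advances such a product by at most one factor.

Section 2 defines the model, proves the upper bound and states the main theorem. Section 3 constructs the hard problems. The lower bound is proved in Appendix A.

## 2 Accelerating Composite Minimization with Stored Bits

### 2.1 Learned Solvers and Stored Metrics

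We normalize $B$ to lie in
$$\mathcal B_\kappa=\{B=B^{\mathsf T}:\ \kappa^{-1/2}I\preceq B\preceq\kappa^{1/2}I\}.$$
An instance is a closed convex function $g:\mathbb R^d\to(-\infty,\infty]$ with $g(0)<\infty$. We write $\Phi=F(0)-F(z^*)$ for the initial gap. The letters $c,C$ denote positive universal constants.

A *learned solver* with parameters $(s,T)$ works in two phases.

1. **Training.** An arbitrary map assigns to $B$ a value $a(B)$ in a set of size at most $2^{sd^2}$.
2. **Solving.** The solver receives $a(B)$ and a complete description of $g$. It makes $T$ adaptive oracle calls and returns a point $\hat z$. It may use random coins, unlimited memory and unlimited computation.

In an oracle call, the solver sends a string of $o(d^2)$ bits and receives a string of $o(d^2)$ bits. The reply is a function of $B$ and of the strings exchanged so far, and the designer of the solver may choose this function. The main example is a gradient $y\mapsto By$, with query and reply written to any precision of $o(d)$ bits per coordinate. Proximal steps on the quadratic and linear solves with $B$ are also allowed. All maps are measurable.

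The solver is *$\varepsilon$-accurate* if, for every $B\in\mathcal B_\kappa$ and every instance $g$,
$$F(\hat z)-F(z^*)\le\varepsilon\,\Phi\qquad\text{with probability at least }1/2.\tag{2}$$
Let $T^*(\kappa,\varepsilon,s)$ be the least $T$ for which $\varepsilon$-accurate solvers exist in all sufficiently large dimensions. Here $\kappa,\varepsilon,s$ stay fixed as $d$ grows. We set
$$\Lambda=\sqrt\kappa\;2^{-4s}.$$

**Proposition 2.1.** *If $\Lambda\ge1$ and $\varepsilon\le1/2$, then $T^*(\kappa,\varepsilon,s)\le C\Lambda\ln(1/\varepsilon)$. The solver uses only gradients, with $O_{\kappa,\varepsilon}(d)$ bits per call.*

*Proof.* **A codebook of metrics.** Fix $\delta\in(0,1)$ and let $\mathcal K=\{Y:\delta I\preceq Y\preceq I\}$. Choose a maximal family of matrices $Y_j\in\mathcal K$ whose neighborhoods $\{Y:Y_j/2\preceq Y\preceq2Y_j\}$ are disjoint. By maximality, each $Y\in\mathcal K$ satisfies $Y/4\preceq Y_j\preceq4Y$ for some $j$.

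We count this family with the measure $(\det Y)^{-(d+1)/2}dY$. It is invariant under congruence, so all the neighborhoods have equal volume. In terms of the logarithms $t_i$ of the eigenvalues, its density is proportional to
$$\prod_{i<j}2\sinh\big(|t_i-t_j|/2\big).$$
On the union of the neighborhoods, the $t_i$ lie in an interval of length $W=\ln(4/\delta)$. Each point of this interval separates at most $d^2/4$ pairs, so $\sum_{i<j}|t_i-t_j|\le Wd^2/4$. Since $2\sinh(u/2)\le e^{u/2}$, the union has volume at most $W^de^{Wd^2/8}$.

For the neighborhood of $I$, restrict $t_i+\frac12$ to $[\frac{i-1}d,\frac{i-1/2}d]$ and use $2\sinh(u/2)\ge u$. Its volume is at least
$$(2d)^{-d}\prod_{i<j}\frac{j-i}{2d}\ \ge\ e^{-Cd^2}.$$
For large $d$, the family therefore has at most $(C_0/\delta)^{d^2/8}$ members, with $C_0\geq1$ universal.

Take $\delta=C_02^{-8s}$, so that the family has at most $2^{sd^2}$ members. Let $Y$ be $B/\sqrt\kappa$ with its eigenvalues below $\delta$ raised to $\delta$. Store the corresponding index $j$ and set $M=4\sqrt\kappa\,Y_j$. If $\delta\ge1$, store nothing and set $M=\sqrt\kappa I$. In both cases
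$$B\preceq M\preceq\kappa'B,\qquad\kappa'=16C_0\Lambda^2.$$

**The iteration.** Starting from $y_0=z_0=0$, run
$$z_{t+1}=\arg\min_z\ \langle By_t,z\rangle+\tfrac12\|z-y_t\|_M^2+g(z),\qquad y_{t+1}=z_{t+1}+\tfrac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}(z_{t+1}-z_t).$$
In the norm $\|z\|_M^2=z^{\mathsf T}Mz$, the quadratic is $1$-smooth and $1/\kappa'$-strongly convex. By Theorem 10.42 of Beck (2017),
$$F(z_t)-F(z^*)\le(1-1/\sqrt{\kappa'})^t\Big(\Phi+\tfrac1{2\kappa'}\|z^*\|_M^2\Big)\le2(1-1/\sqrt{\kappa'})^t\,\Phi .$$
The gap is thus at most $\varepsilon\Phi/2$ after $T\le C\Lambda\ln(1/\varepsilon)$ steps.

**Rounding.** The solver keeps $\|y_t\|$ and queries a rounding of $y_t/\|y_t\|$. With $O_{\kappa,\zeta}(d)$ bits per call, it obtains $By_t$ up to an error $\zeta\|y_t\|$, where $\zeta\le1$. In the rest of this proof, implied constants depend only on $\kappa$ and $\varepsilon$.

By strong convexity, the exact iterates have norm $O(\sqrt\Phi)$. The proximal map is nonexpansive in $\|\cdot\|_M$, so by induction the perturbed iterates satisfy $\|\tilde z_t-z_t\|=O(\zeta\sqrt\Phi)$ for $t\le T$. The optimality condition of the last step gives a subgradient of $F$ at $\tilde z_T$ of norm $O(\sqrt\Phi)$. Hence $F(\tilde z_T)\le F(z_T)+O(\zeta\Phi)$, and a small enough $\zeta$ gives (2). ∎

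### 2.2 Minimax Analysis

The solver above only stores a metric. A general solver could store solutions, hashes of $B$, or the weights of a nonlinear network. Our main result shows that none of these does better in the worst case.

**Theorem 2.2.** *There are universal constants $c,C,\varepsilon_0>0$ such that, for all $\kappa\ge121$, $0<\varepsilon\le\varepsilon_0$ and $0\le s\le\frac18\log_2\kappa$,*
$$c\,\sqrt\kappa\,2^{-4s}\ln\frac1\varepsilon\ \le\ T^*(\kappa,\varepsilon,s)\ \le\ C\,\sqrt\kappa\,2^{-4s}\ln\frac1\varepsilon .$$
*The lower bound already holds when $g$ is a linear function plus the indicator of a subspace. It also holds for the generalized Lasso, where $g$ is a linear function plus $\|Dz\|_1$ and $D$ is part of the instance.*

**Remarks.** The range of $s$ is exactly the range where $\Lambda\ge1$. At one end we recover the classical rate, and at the other the dependence on $\kappa$ has disappeared. Since replies are arbitrary, some limit on their length is needed: otherwise one reply could contain $B$.

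The theorem also limits what learning can do for the sublinear rate of accelerated methods.

**Corollary 2.3.** *There is a universal $c'>0$ such that, for all $s\ge0$ and $T\ge1$, no learned solver with parameters $(s,T)$ guarantees*
$$F(\hat z)-F(z^*)\le c'\,2^{-8s}\,\frac{\|B\|\,\|z^*\|^2}{T^2}$$
*with probability $1/2$ for all $B\succ0$, all $g$ and all large $d$.*

*Proof.* Choose $\kappa$ so that $\Lambda=C_1T$, where $C_1\ge11$ and $cC_1\ln(1/\varepsilon_0)>1$. On $\mathcal B_\kappa$, strong convexity gives $\|B\|\|z^*\|^2\le2\kappa\Phi$. The solver would then be $2c'C_1^2$-accurate. This contradicts Theorem 2.2 when $2c'C_1^2\le\varepsilon_0$. ∎

### 2.3 Interpretation

#### 2.3.1 An exchange rate between bits and iterations

A speedup by a factor $f\le\sqrt\kappa$ costs $\frac14d^2\log_2f+O(d^2)$ bits. The number $d^2/4$ is the dimension of the manifold of $d/2$-dimensional subspaces of $\mathbb R^d$. The hardest Hessians have $d/2$ stiff directions and $d/2$ flat ones, and a speedup by $f$ costs as much as locating the flat subspace to within an angle $1/f$.

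#### 2.3.2 Compact architectures

Sparse, low-rank, convolutional and coordinate-wise learned optimizers are designed to have far fewer than $d^2$ parameters. Whenever their weights fit in $o(d^2)$ bits, Theorem 2.2 applies with every $s>0$ in its range. They then need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ calls in the worst case. Any larger gain must come from a restriction on the operators or on the instances.

## 3 Adversarial Problems

### 3.1 A Self-Similar Family of Hessians

It suffices to prove the lower bound for even $d=2n$. For $K\in\mathbb R^{n\times n}$ and $\eta>0$, define the symmetric matrix $B(K,\eta)$ by
$$z^{\mathsf T}B(K,\eta)z=\eta^{-1}\|z_2-Kz_1\|^2+\eta\|z_1\|^2,\qquad z=(z_1,z_2)\in\mathbb R^n\times\mathbb R^n .$$
This family keeps its form under magnification. Suppose that $K=H+\theta X$, and let $z=Lw$ be the change of variables
$$z_1=\theta^{-1/2}w_1,\qquad z_2=\theta^{-1/2}Hw_1+\theta^{1/2}w_2 .$$
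Then $L$ depends only on $H$ and $\theta$, and
$$L^{\mathsf T}B(K,\eta)L=B(X,\nu),\qquad\nu=\eta/\theta.\tag{3}$$
We will work with the Cayley transform $A(X,\nu)=(I-B(X,\nu))(I+B(X,\nu))^{-1}$.

**Lemma 3.1.** *Let $A=A(X,\nu)$ with $0<\nu\le11e^3$.*

1. *We have $\operatorname{tr}A=0$ and $(1-4\nu)I\preceq A^2\preceq I$.*
2. *If $\|X\|\le3$, the eigenvalues of $B(X,\nu)$ lie between $\nu/(10+\nu^2)$ and its inverse. In particular, $\|A\|\le r$ for some $r=r(\nu)<1$.*
3. *If $\|X\|,\|X'\|\le3$, then $\|X-X'\|_F\le C\|A(X,\nu)-A(X',\nu)\|_F$.*

*Proof.* A singular value decomposition of $X$ splits $B(X,\nu)$ into $2\times2$ blocks, one for each singular value $\sigma$. Each block has determinant $1$ and trace $(1+\sigma^2)/\nu+\nu$. Its eigenvalues are therefore $\lambda$ and $1/\lambda$, both at most this trace, which gives part 2. The corresponding eigenvalues of $A$ are $\pm\frac{\lambda-1}{\lambda+1}$. Part 1 follows from
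$$1-\Big(\frac{\lambda-1}{\lambda+1}\Big)^2=\frac4{2+\lambda+1/\lambda}\le4\nu .$$

For part 3, let $Y=(I+A)/2=(I+B(X,\nu))^{-1}$. Block elimination gives
$$XY_{11}=(1+\nu)Y_{21},\qquad Y_{11}^{-1}=(1+\nu)I+X^{\mathsf T}X/(1+\nu).$$
Hence $X-X'=\big[(1+\nu)(Y_{21}-Y'_{21})-X'(Y_{11}-Y'_{11})\big]Y_{11}^{-1}$, and $\|Y_{11}^{-1}\|\le C$. ∎

### 3.2 Random Subspace Constraints

Let $R=O\operatorname{diag}(I_n,-I_n)O^{\mathsf T}$ with $O$ uniform in $SO(d)$. Let $x$ be an independent uniform unit vector. Our instance is
$$g(Lw)=\begin{cases}-\langle x,w\rangle&\text{if }Rw=w,\\+\infty&\text{otherwise.}\end{cases}\tag{4}$$
Write $B'=B(X,\nu)$ and $A=A(X,\nu)$. The minimizer $z^*=Lw^*$ is characterized by
$$(I-R)w^*=0,\qquad(I+R)(B'w^*-x)=0,$$
and $\Phi=\frac12\langle x,w^*\rangle$.

The vector $y=(I+B')w^*$ then satisfies $y=RAy+(I+R)x$. This is the fixed-point equation of Peaceman–Rachford splitting (Lions & Mercier, 1979). Since $2w^*=(I+A)y$,
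$$2w^*=(I+A)\sum_{t\ge0}(RA)^t\,(I+R)\,x .\tag{5}$$
The right side contains every alternating word in $A$ and $R$ exactly once.

The lower bound comes from this expansion. We split $A$ into a part $\bar A$ that can be predicted from the stored bits and a remainder $\Delta$. The output of a solver with $T$ calls is asymptotically orthogonal to every term with more than $T$ factors $\Delta$. These terms carry a constant fraction of $\|w^*\|^2$ until $T$ is of order $\|\Delta\|_F^2/(\nu d)$. An entropy argument provides a scale $\theta$ at which this quantity is at least $c\Lambda$.

## 4 Conclusions

For composite problems with a fixed quadratic term, $S$ learned bits reduce the worst-case number of iterations by a factor $\Theta(2^{4S/d^2})$, until the dependence on the condition number disappears. A stored preconditioner achieves this gain, and no other use of the bits improves on it by more than a constant.

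The result concerns oracle calls. The codebook in Proposition 2.1 is not efficient, and a proximal step in the stored metric may be expensive. The lower bound is asymptotic in the dimension and assumes finite-precision calls. It also uses instances rich enough to specify a generic subspace. It does not cover the plain Lasso, where only a linear term changes between instances.

## A Proofs

All limits are taken as $d\to\infty$ with $\kappa,\varepsilon,s,T$ fixed. "Bounded" means bounded by a constant independent of $d$, in operator norm for matrices. We write $o_P(1)$ for a term tending to zero in probability, $\langle N,N'\rangle=\operatorname{tr}(N^{\mathsf T}N')$, and $\tau(N)=\operatorname{tr}(N)/d$.

We use three standard facts.

**(F1)** An $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries has norm at most $3$ with probability at least $1-e^{-n/2}$. We call such a matrix *standard*.

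**(F2)** A $1$-Lipschitz function on $SO(d)$, for the Frobenius distance, is subgaussian around its mean with variance proxy $C/d$ (Meckes, 2019, Chapter 5).

**(F3)** Consider a nonempty product of fixed length in which $R$ alternates with bounded traceless matrices that are jointly independent of $R$. Its normalized trace is $o_P(1)$. This is asymptotic freeness (Voiculescu, 1991; Collins & Śniady, 2006). The usual statement is for deterministic sequences. It is uniform over bounded ones by passing to subsequences, and so extends to independent random matrices.

### A.1 Opaque matrices and diffuse vectors

Let $\mathcal F$ be a $\sigma$-field. For a bounded random matrix $\Delta$, set
$$\omega(m)=\frac1d\,\sup\ \mathbb E\max_{j\le m}\langle N_j,\Delta\rangle ,$$
where the supremum is over $\mathcal F$-measurable lists $N_1,\dots,N_m$ with $\|N_j\|_F\le\sqrt d$.

- The matrix $\Delta$ is **opaque** given $\mathcal F$ if $\omega(m)\to0$ whenever $\ln m=o(d^2)$.
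- A bounded random vector $\xi$ is **diffuse** given $\mathcal F$ if $\mathbb E\|\Pi\xi\|\to0$ for every $\mathcal F$-measurable orthogonal projector $\Pi$ whose rank is at most a deterministic $k=o(d)$.

Opacity is preserved when a string of $o(d^2)$ bits is added to $\mathcal F$, since we can concatenate the lists for all values of the string. Diffuseness is preserved when $\mathcal F$ is made smaller, and when $\xi$ is perturbed by $o(1)$.

The first lemma is an energy-increment argument, in the spirit of correlation rounding (Raghavendra & Tan, 2012) and of the decompositions of Austin (2018).

**Lemma A.1.** *Let $A$ be a random matrix with $\|A\|\le1$, let $\mathcal G$ be a $\sigma$-field, and fix $\gamma>0$. There is a variable $J$, measurable with respect to $(\mathcal G,A)$ and taking at most $e^{\gamma d^2}$ values, such that $A-\mathbb E[A\mid\mathcal F]$ is opaque given $\mathcal F=\mathcal G\vee\sigma(J)$.*

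*Proof.* To a $(\mathcal G,A)$-measurable variable $J$ with values in $\{1,\dots,m_0\}$, assign the score
$$\frac1d\,\mathbb E\big\|\mathbb E[A\mid\mathcal G,J]\big\|_F^2-\frac{\ln m_0}{\gamma d^2}.$$
Choose $J$ with a nonnegative score within $1/d$ of the supremum. The first term is at most $1$, so $\ln m_0\le\gamma d^2$.

Let $\Delta=A-\mathbb E[A\mid\mathcal F]$. Given a list of length $m$, let $J'$ be the first index maximizing $\langle N_j,\Delta\rangle$. Compare the scores of $J$ and $(J,J')$. By Pythagoras' identity,
$$\frac1d\,\mathbb E\big\|\mathbb E[\Delta\mid\mathcal F,J']\big\|_F^2\le\frac{\ln m}{\gamma d^2}+\frac1d .$$
By Cauchy–Schwarz, $\omega(m)$ is at most the square root of the right side. ∎

The next lemma says that an opaque matrix maps an independent diffuse vector to a vector that is diffuse even for an observer who knows the input.

**Lemma A.2.** *Let $\mathcal X,\mathcal Y\supseteq\mathcal F$ be $\sigma$-fields that are conditionally independent given $\mathcal F$. Let $\Delta$ be $\mathcal X$-measurable and opaque given $\mathcal F$. Let $\xi$ be $\mathcal Y$-measurable and diffuse given $\mathcal F$. Then $\Delta\xi$ is diffuse given $\mathcal Y$.*

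*Proof.* Rescale so that $\|\Delta\|\le1$ and $\|\xi\|\le1$. Let $\Pi$ be a $\mathcal Y$-measurable projector of rank at most $k=o(d)$. By op, $\omega:=\omega(5^{kd})\to0$, where op refers to the opacity of $\Delta$. Choose $\ell\to\infty$ so slowly that $\ell\omega\to0$.

The matrix $\Sigma=\mathbb E[\xi\xi^{\mathsf T}\mid\mathcal F]$ has at most $d/\ell$ eigenvalues above $\ell/d$. Since $\xi$ is diffuse, removing its component in their eigenspace changes it by $o(1)$ in $L^1$. We may therefore assume that $\Sigma\preceq(\ell/d)I$.

Using fresh randomness, draw $d$ independent copies $(\xi_i,\Pi_i)$ from the law of $(\xi,\Pi)$ given $\mathcal F$. By conditional independence, each triple $(\Delta,\xi_i,\Pi_i)$ has the law of $(\Delta,\xi,\Pi)$. Let $\Xi=[\xi_1,\dots,\xi_d]$. Then
$$\mathbb E\|\Xi^{\mathsf T}\Xi\|_F^2\le d+d^2\,\mathbb E\operatorname{tr}\Sigma^2\le d(1+\ell).$$
Let $Q$ project on the eigenspaces of $\Xi\Xi^{\mathsf T}$ with eigenvalues at most $\ell^2$. It follows that
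$$\|Q\Xi\|\le\ell,\qquad\mathbb E\|(I-Q)\Xi\|_F^2\le d(1+\ell)/\ell^2.$$

Take a $\frac12$-net of the unit sphere in the range of $\Pi_i$, with at most $5^k$ points. If $\Pi_i=0$, take $\{0\}$. Some point $u_i$ of this net satisfies $\langle u_i,\Delta\xi_i\rangle\ge\frac12\|\Pi_i\Delta\xi_i\|$. With $U=[u_1,\dots,u_d]$,
$$\frac d2\,\mathbb E\|\Pi\Delta\xi\|\le\mathbb E\langle U,\Delta\Xi\rangle=\mathbb E\langle U\Xi^{\mathsf T}Q,\Delta\rangle+\mathbb E\langle U,\Delta(I-Q)\Xi\rangle .$$
The last term is at most $d\sqrt{1+\ell}/\ell=o(d)$.

For each value of the fresh randomness, $U\Xi^{\mathsf T}Q$ belongs to an $\mathcal F$-measurable list of $5^{kd}$ matrices of Frobenius norm at most $\ell\sqrt d$. The first term is therefore at most $d\ell\omega=o(d)$. ∎

### A.2 A scale that the stored bits do not resolve

Fix a family of $\varepsilon$-accurate solvers with parameters $(s,T)$. Let $\eta=11/\sqrt\kappa\le1$, let $K$ be standard, and take $B=B(K,\eta)$. If $\|K\|\le3$, then $B\in\mathcal B_\kappa$ by Lemma 3.1. Otherwise we define the stored value $a$ and the oracle's replies arbitrarily.

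The following lemma uses a discrete form of the relation between information and estimation error in Gaussian channels (Guo et al., 2005).

**Lemma A.3.** *Along a subsequence of dimensions, there are a constant $\theta\in[e^{-3}2^{-4s},1]$, a decomposition $K=H+\theta X$ with $X$ standard, and a $\sigma$-field $\mathcal F$ with*
$$\sigma(H,a)\subseteq\mathcal F\subseteq\sigma(H,X),$$
*such that the following holds. Put $\nu=\eta/\theta$, $A=A(X,\nu)$, $\bar A=\mathbb E[A\mid\mathcal F]$ and $\Delta=A-\bar A$. Then $\nu\le11e^3$, the matrix $\Delta$ is opaque given $\mathcal F$, and*
$$\mathbb E\,\tau(\Delta^2)\ge c_1\nu\Lambda-o(1)$$
*for a universal $c_1>0$.*

*Proof.* Let $b=4s\ln2+3$, $p=\lceil b^2\rceil$ and $h=b/p$, so that $hb\le1$. Set $\theta_i=e^{-ih}$ and $\rho=\sqrt{1-e^{-2h}}$. With independent standard matrices $G_0,\dots,G_p$, realize $K$ as
$$K=\rho\sum_{i<p}\theta_iG_i+\theta_pG_p .$$
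For $0\le i<p$, define
$$H_i=\rho\sum_{j<i}\theta_jG_j,\qquad X_i=(K-H_i)/\theta_i .$$
Then $X_i$ is standard and independent of $G_{<i}$, and $\mathbb E[G_i\mid H_i,X_i]=\rho X_i$.

Apply Lemma A.1 to $A(X_i,\eta/\theta_i)$, with $\mathcal G=\sigma(H_i,a)$ and $\gamma=1/(4p)$. This gives a variable $J_i$ and a $\sigma$-field $\mathcal F_i\subseteq\sigma(H_i,X_i)$. Define
$$D_i=\frac1n\,\mathbb E\big\|X_i-\mathbb E[X_i\mid\mathcal F_i]\big\|_F^2\in[0,1].$$
The variable $a^*=(a,J_0,\dots,J_{p-1})$ has entropy, in nats, at most
$$sd^2\ln2+d^2/4=n^2(b-2).$$

A law with mean $N$ has relative entropy at least $\frac n2\|N\|_F^2$ with respect to the law of a standard matrix. Since $\mathcal F_i\subseteq\sigma(a^*,G_{<i})$, Jensen's inequality gives
$$I(a^*;G_i\mid G_{<i})\ge\frac n2\,\mathbb E\big\|\mathbb E[G_i\mid\mathcal F_i]\big\|_F^2=\frac{n^2\rho^2}2(1-D_i).$$
We sum over $i$ with the chain rule and use $\rho^2/2\ge h(1-h)$:
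$$b-2\ \ge\ h(1-h)\sum_{i<p}(1-D_i)\ \ge\ b-1-h\sum_{i<p}D_i .$$
Thus $h\sum_{i<p}D_i\ge1$. On the other hand, $h\sum_{i<p}\theta_i^{-1}\le\int_0^be^u\,du\le e^b$. Some index therefore satisfies
$$\theta_iD_i\ge e^{-b}=e^{-3}2^{-4s}.$$
Pass to a subsequence on which this index is constant, and take $(\theta,H,X,\mathcal F)=(\theta_i,H_i,X_i,\mathcal F_i)$. The last inequality reads $D_i\ge\nu\Lambda/(11e^3)$. As $D_i\le1\le\Lambda$, it also gives the stated bounds on $\theta$ and $\nu$.

Finally, let $X'$ be an independent copy of $X$ given $\mathcal F$. By (F1) and Lemma 3.1,
$$2nD_i=\mathbb E\|X-X'\|_F^2\le C\,\mathbb E\|A(X,\nu)-A(X',\nu)\|_F^2+o(1)=2C\,\mathbb E\|\Delta\|_F^2+o(1).\qquad∎$$

### A.3 One factor per oracle call

From now on we use the objects of Lemma A.3. The solver receives the instance (4), where $(R,x)$ is independent of $(H,X)$ and the coins are independent of both. We write its output as $\hat z=L\hat w$. The matrices $\bar A$ and $\Delta$ are symmetric and traceless, with $\|\bar A\|\le1$ and $\|\Delta\|\le2$.

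A *block* is a matrix $\Gamma=R(\bar AR)^j$ with $j\ge0$ fixed.

**Lemma A.4.** *Every block is opaque given $\mathcal F$.*

*Proof.* Let $\bar\Gamma=\mathbb E[\Gamma\mid\mathcal F]$, which is bounded and independent of $R$. Split it into a multiple of $I$ and a traceless part. By (F3) and bounded convergence,
$$\mathbb E\|\bar\Gamma\|_F^2=d\,\mathbb E\,\tau(\bar\Gamma^{\mathsf T}\Gamma)=o(d).$$
If $\|N\|_F\le\sqrt d$, the function $O\mapsto\langle N,\Gamma\rangle$ is $2(j+1)\sqrt d$-Lipschitz. By (F2), conditionally on $\mathcal F$, it is subgaussian with bounded variance proxy. For a list of length $m$ this gives
$$\mathbb E\max_{i\le m}\langle N_i,\Gamma\rangle\le\sqrt d\,\mathbb E\|\bar\Gamma\|_F+O(\sqrt{\ln m}),$$
which is $o(d)$ when $\ln m=o(d^2)$. ∎

The next proof reveals one intermediate vector per message, as in lower bounds for pointer chasing (Nisan & Wigderson, 1993).

**Lemma A.5.** *Fix $k>T$ and blocks $\Gamma_0,\dots,\Gamma_k$. Then*
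$$\big|\langle\hat w,\ \Gamma_k\Delta\Gamma_{k-1}\Delta\cdots\Gamma_1\Delta\Gamma_0x\rangle\big|\le o_P(1)\,\|\hat w\|.$$

*Proof.* Add idle calls so that there are $k-1$ calls, and hence $2k-2$ strings. Let $[\cdot]$ round each coordinate to a multiple of $1/d$. Define
$$\xi_0=[\Gamma_0x],\qquad\xi_{2i+1}=[\Delta\xi_{2i}],\qquad\xi_{2i+2}=[\Gamma_{i+1}\xi_{2i+1}].$$
These vectors are bounded, have $O(d\log d)$ bits, and differ from their unrounded versions by $o(1)$.

Give $\mathcal F$ to both parties, and append $\xi_t$ to string number $t+1$. This is possible because the solver knows the blocks and the oracle knows $\Delta$. Let $\mathcal F_t$ be generated by $\mathcal F$ and the first $t$ extended strings. The views of the oracle and of the solver are
$$\mathcal X_t=\mathcal F_t\vee\sigma(H,X),\qquad\mathcal Y_t=\mathcal F_t\vee\sigma(R,x,\text{coins}).$$
They are conditionally independent given $\mathcal F_t$. Indeed, this holds at $t=0$, and each new string is a function of one party's view. The strings have $o(d^2)$ bits in total, so $\Delta$ and the blocks remain opaque given every $\mathcal F_t$.

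We claim that $\xi_t$ is diffuse given $\mathcal F_t$ for $0\le t\le2k-2$. For $t=0$, the isotropy of $x$ gives $\mathbb E[\|\Pi\Gamma_0x\|^2\mid\mathcal F]\le\operatorname{rank}(\Pi)/d$.

Suppose that the claim holds at time $t$. The vector $\xi_t$ is known to the party who speaks next, and the next matrix factor is known to the other party. By Lemma A.2, their product is diffuse given the speaker's view. That view contains $\mathcal F_{t+1}$, so the claim holds at time $t+1$.

A last application of Lemma A.2 shows that $\Delta\xi_{2k-2}$ is diffuse given $\mathcal Y_{2k-2}$. The projector on the span of $\Gamma_k^{\mathsf T}\hat w$ is $\mathcal Y_{2k-2}$-measurable and has rank at most one. The lemma follows. ∎

### A.4 Proof of Theorem 2.2

The upper bound is Proposition 2.1. For the lower bound, let
$$\alpha=\tau(\bar A^2),\qquad\beta=\tau(\Delta^2),\qquad\beta_*=c_1\nu\Lambda/2,\qquad q=\frac{\beta_*}{\beta_*+4\nu}=\Big(1+\frac8{c_1\Lambda}\Big)^{-1}.$$

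**An event of positive probability.** Since $\beta\le4$, Lemma A.3 gives $\mathbb P(\beta\ge\beta_*)\ge\beta_*/4-o(1)$. Let $\mathcal E$ be the event that $\|K\|\le3$, $\|X\|\le3$, $\beta\ge\beta_*$, and the solver reaches the accuracy in (2). The guarantee (2) holds for every pair $(B,g)$, and the coins are independent of $(H,X,R,x)$. Hence
$$\mathbb P(\mathcal E)\ge\beta_*/8-o(1).$$
On $\mathcal E$, strong convexity shows that $w^*$ and $\hat w$ are bounded.

**Orthogonality of words.** Opacity applied to the list $\{\bar A,-\bar A\}$ gives $\tau(\bar A\Delta)=o_P(1)$. Thus $\alpha+\beta=\tau(A^2)+o_P(1)$. By Lemma 3.1, on $\mathcal E$,
$$1-r^2-o_P(1)\ \le\ 1-\alpha-\beta\ \le\ 4\nu+o_P(1).\tag{6}$$

Call a *word* a product in which $R$ alternates with letters from $\{\bar A,\Delta\}$. The empty word is $I$. For fixed words $V,V'$, the independence and uniformity of $x$ give
$$\langle Vx,V'x\rangle=\tau(V^{\mathsf T}V')+o_P(1).$$
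We evaluate this trace from the middle of the product outwards.

- If both middle letters are $R$, they cancel.
- If they are $N,N'\in\{\bar A,\Delta\}$, write $NN'$ as $\tau(NN')I$ plus a traceless matrix. The traceless part contributes $o_P(1)$ by (F3).
- Otherwise the remaining product is alternating. Its normalized trace is $o_P(1)$ unless it is empty.

Therefore $\langle Vx,V'x\rangle=o_P(1)$ for distinct words. Moreover, $\|Vx\|^2=\alpha^j\beta^k+o_P(1)$ when $V$ has $j$ letters $\bar A$ and $k$ letters $\Delta$.

**The part that the solver misses.** Let $w_m$ be defined by (5) with the sum restricted to $t\le m$, where $m$ is a large constant. On $\mathcal E$,
$$\|w^*-w_m\|\le2r^{m+1}/(1-r).$$
Substituting $A=\bar A+\Delta$ writes $2w_m$ as a sum of distinct words applied to $x$. Let $\psi$ be the sum of those terms that come from $(RA)^tRx$ with $t\le m$ and have more than $T$ letters $\Delta$. Each of them has the form in Lemma A.5. By that lemma and by orthogonality, on $\mathcal E$,
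$$\langle\psi,\hat w\rangle=o_P(1),\qquad\langle\psi,2w_m\rangle=\|\psi\|^2+o_P(1),\qquad\langle x,2w_m\rangle=1+o_P(1).\tag{7}$$
Orthogonality also gives
$$\|\psi\|^2=\sum_{t\le m}\ \sum_{T<k\le t}\binom tk\alpha^{t-k}\beta^k+o_P(1).$$
When $\alpha+\beta<1$, the sum over all $t$ equals
$$\sum_{k>T}\frac{\beta^k}{(1-\alpha)^{k+1}}=\frac1{1-\alpha-\beta}\Big(\frac\beta{\beta+(1-\alpha-\beta)}\Big)^{T+1}.$$
By (6), this is at least $q^{T+1}/(4\nu)-o_P(1)$ on $\mathcal E$. Also by (6), the terms with $t>m$ contribute at most $r^{2m}/(1-r^2)+o_P(1)$.

Choose $m$ large enough in terms of $\nu,q,T$. Then, on $\mathcal E$ and outside an event of vanishing probability, $\|\psi\|^2\ge q^{T+1}/(5\nu)$. By (7) and Cauchy–Schwarz, $2\|\hat w-w_m\|\ge\|\psi\|-o_P(1)$. With the truncation error small enough, we obtain
$$\|\hat w-w^*\|^2\ge\frac{q^{T+1}}{25\nu},\qquad\Phi=\tfrac12\langle x,w^*\rangle\le\tfrac13 .\tag{8}$$

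**Conclusion.** Since $\mathbb P(\mathcal E)$ is bounded away from zero, for large $d$ there is an outcome in $\mathcal E$ on which (8) holds. On that outcome, (3), strong convexity and Lemma 3.1 give
$$\frac\varepsilon3\ \ge\ F(\hat z)-F(z^*)\ \ge\ \frac\nu{2(10+\nu^2)}\|\hat w-w^*\|^2\ \ge\ \frac{q^{T+1}}{50(10+\nu^2)}.$$
As $\nu\le11e^3$, we have $q^{T+1}\le C\varepsilon$. Since $\ln(1/q)\le8/(c_1\Lambda)$,
$$T+1\ \ge\ \frac{c_1}8\,\Lambda\,\ln\frac1{C\varepsilon}.$$
Because $\Lambda\ge1$, this gives $T\ge c\Lambda\ln(1/\varepsilon)$ for all $\varepsilon$ below a universal $\varepsilon_0$.

For the generalized Lasso, replace (4) by
$$g(Lw)=-\langle x,w\rangle+\lambda\|(I-R)w\|_1 .$$
The vector $v=x-B'w^*$ satisfies $Rv=-v$, so $v=\lambda(I-R)u$ with $u=v/(2\lambda)$. When $\|X\|\le3$, the vector $v$ is bounded, so $\|u\|_\infty\le1$ for a large enough constant $\lambda$. The same $w^*$ is then optimal, with the same gap $\Phi$. The argument used only these two quantities and strong convexity, so it applies unchanged. ∎
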